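\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\Mc}{\mathscr{M}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}

\title{On the Expected Exit Time from a Quasistationary Start:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Qb_A$ be the limiting distribution of a nonnegative Markov chain
conditioned not to have exceeded $A$, and let $T_A^{\Qb_A}$ be the time at
which the chain, started from $\Qb_A$, first exceeds $A$. Assuming that $\Qb_A$
exists and that the transition law satisfies four monotonicity conditions,
Pollak and Tartakovsky (2010) stated that for $y\ge 1$
\[
\text{(i)}\ \ \Qb_{yA}(yx)\ge \Qb_A(x),
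\qquad
\text{(ii)}\ \ \Eb T_A^{\Qb_A}\le \Eb T_{yA}^{\Qb_{yA}} .
\]
We give a short proof of (ii) that uses the existence of $\Qb_A$ and only two
of the four conditions. We show by an example that (i) is false under the
stated hypotheses. We then prove (i), when $\Qb_A$ exists, for the recursions
$M_{n+1}=\varphi(M_n)\Lambda_{n+1}$ considered by those authors, provided that
$M_0$ is constant and $\log\varphi(e^u)$ is convex.
\end{abstract}

\section{Introduction}

In changepoint detection, an alarm is often raised when a nonnegative Markov
chain crosses a threshold $A$. For a fixed starting point, a higher threshold
can only postpone the alarm. In the procedure of \citet{Pollak85}, however, the
starting point is drawn from the quasistationary distribution $\Qb_A$. This
distribution moves with $A$, so monotonicity of the expected time to alarm
needs an argument.

The theorem of \citet{PT10} addresses this question and consists of assertions
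(i) and (ii) above. Their argument obtains (i) by coupling auxiliary chains and
deduces (ii) by integration by parts. We refer throughout to that preprint. The
abstract of the journal version \citep{PT11} announces stochastic monotonicity
of the exit time, which we also obtain, and monotonicity of $\Qb_A(x)$ in $A$
for fixed $x$, which differs from (i) and is not treated here.

We prove (ii) directly, with no coupling and no comparison of $\Qb_A$ with
$\Qb_{yA}$ (Theorem~\ref{th:main}). The exit time from a quasistationary start
is geometric, and its parameter is the exponential decay rate of the survival
probability of the \emph{original} chain. The start of that chain does not
depend on $A$, so the rate is monotone in $A$. The identification of the
parameter is classical. See \citet{SVJ66} for countable chains, and
\citet[Propositions 1, 2 and 5]{MV12} for conditional laws that converge on
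every measurable set. We follow the latter argument and add the step needed
when only the distribution functions converge.

The theorem cannot be proved in its entirety, because (i) is false under its
hypotheses (Theorem~\ref{th:counter}). Theorem~\ref{th:repair} recovers (i) for
the multiplicative recursions of \citet{PT10} with a constant start, under an
additional convexity condition that holds in all three of their model families.
It uses the reversed hazard rate order, whose closure properties are well known
(\citealp{KS82}; \citealp[Section 1.B]{SS07}), in a shifted form analogous to
the shifted likelihood ratio order of \citet{SY86}. For other comparisons of
conditioned chains, see \citet{Roberts91} and \citet{FR15}. The proof of (ii)
does not depend on Theorems~\ref{th:counter} and~\ref{th:repair}.

\section{Results and Examples}

Consider a time-homogeneous Markov chain $\{M_n\}_{n\ge0}$ on a Borel set
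$\Mc\subseteq[0,\infty)$, with a fixed initial law. Write
$\rho(s,x)=\Pb(M_{n+1}\le x\mid M_n=s)$ and
\[
T_A=\min\{n\ge0: M_n>A\},\qquad
\Qb_{A,n}(x)=\Pb(M_n\le x\mid T_A>n).
\]
Besides irreducibility, the hypotheses of \citet{PT10} are the following.
\begin{description}
\item[\rm(C1)] For every threshold $A$ larger than some $A_0\ge0$, there is a
distribution $\Qb_A$ on $\Mc$ with $\Qb_A(0)=0$ such that
$\Qb_{A,n}(x)\to\Qb_A(x)$ for all $x$.
\item[\rm(C2)] For $x\in\Mc$, the map $s\mapsto\rho(s,x)$ is nonincreasing.
\item[\rm(C3)] For $s,x\in\Mc$, the map $t\mapsto\rho(ts,tx)$ is nondecreasing.
\item[\rm(C4)] For $x\in\Mc$ with $x\le A$, the map
$s\mapsto\rho(s,x)/\rho(s,A)$ is nonincreasing.
\item[\rm(C5)] For $s,x\in\Mc$ with $x\le A$, the map
$t\mapsto\rho(ts,tx)/\rho(ts,tA)$ is nondecreasing.
\end{description}
Each map is considered where it is defined. Thresholds are taken in
$\Mc\cap(A_0,\infty)$. This is implicit in the source, which applies (C2) and
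(C3) with $x$ equal to a threshold. Let $T_A^{\Qb_A}$ be the first $n\ge1$ with
$M_n>A$ when the initial law is replaced by $\Qb_A$.

\begin{theorem}\label{th:main}
Assume {\rm(C1)--(C3)}. Then $\lambda_A=\lim_n\Pb(T_A>n)^{1/n}$ exists, and
$\Pb(T_A^{\Qb_A}>k)=\lambda_A^k$ for $k\ge1$. Consequently $T_A^{\Qb_A}$ is
stochastically nondecreasing in $A$, and
\[
\Eb T_A^{\Qb_A}\le\Eb T_{yA}^{\Qb_{yA}}\qquad\text{for all } y\ge1 .
\]
\end{theorem}

The other two results, and all the examples, concern the recursion
\begin{equation}\label{eq:rec}
M_{n+1}=\varphi(M_n)\Lambda_{n+1},\qquad n\ge0,
\end{equation}
on $\Mc=(0,\infty)$ or $[0,\infty)$. We keep the labels of \citet{PT10} for the
following conditions.
\begin{description}
\item[\rm(D1)] The $\Lambda_n$ are positive and iid, with continuous
distribution function $F$.
\item[\rm(D2)] For $0<x\le x'$, the ratio $F(tx)/F(tx')$ is nondecreasing in
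$t$ where it is defined.
\item[\rm(D3)] The function $\varphi$ is positive, continuous and nondecreasing
on $\Mc$.
\item[\rm(D4)] The function $t/\varphi(t)$ is nondecreasing.
\end{description}
Here $\rho(s,x)=F(x/\varphi(s))$. By (D3) and (D4), $1/\varphi(s)$ is
nonincreasing in $s$ and $t/\varphi(ts)$ is nondecreasing in $t$. This gives
(C2) and (C3) for every $F$, and also (C4) and (C5) if (D2) holds.

\begin{theorem}\label{th:counter}
In \eqref{eq:rec}, let $M_0=1$, let the $\Lambda_n$ be iid uniform on
$(0,100)$, and let
\[
\varphi(t)=\max\{1,\ \min(t,100),\ t/50\}.
\]
This chain is irreducible with respect to Lebesgue measure on $(0,\infty)$ and
satisfies {\rm(D1)--(D4)} and {\rm(C1)--(C5)}, with $A_0=1$. Nevertheless,
\[
\Qb_{5000}(100)<\tfrac1{45}<\Qb_{500}(10),
\]
so {\rm(i)} fails for $A=500$ and $x=y=10$.
\end{theorem}

\begin{theorem}\label{th:repair}
Let \eqref{eq:rec} start from a constant and satisfy {\rm(C1)} and
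{\rm(D1)--(D4)}. If $g(u)=\log\varphi(e^u)$ is convex, then
$\Qb_{yA}(yx)\ge\Qb_A(x)$ for all $y\ge1$ and all $x$.
\end{theorem}

The three families discussed by \citet{PT10} satisfy (D3) and (D4), and each
has a convex $g$.

\medskip\noindent
(I) For an exponentiated EWMA process, $\varphi(t)=t^\alpha$ with
$0\le\alpha<1$, and $g(u)=\alpha u$.

\medskip\noindent
(II) For a recursion of Shiryaev--Roberts type, $\varphi(t)=t+a$ with $a>0$,
and $g(u)=\log(e^u+a)$.

\medskip\noindent
(III) For the exponential form of a reflected random walk (Cusum),
$\varphi(t)=\max(1,t)$, and $g(u)=\max(0,u)$.

\medskip
In these families, therefore, (ii) holds whenever (C1) does, with no shape
condition on $F$. For the Shiryaev--Roberts statistic, monotonicity without
such a condition was expected by \citet[Section 3.2]{TPP10}. If in addition
(D1) and (D2) hold and $M_0$ is constant, then (i) holds as well.

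\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $p_n=\Pb(T_A>n)$. For $x\in\Mc$ with $x\le A$, the Markov property gives
\begin{equation}\label{eq:step}
\int\rho(s,x)\,d\Qb_{A,n}(s)=\frac{p_{n+1}}{p_n}\,\Qb_{A,n+1}(x).
\end{equation}
We may pass to the limit on the left. Indeed, $\rho(\cdot,x)$ is nonincreasing,
and it is left-continuous because (C2) and (C3) give
\[
\rho(s,x)\le\rho(r,x)\le\rho(s,xs/r)\to\rho(s,x)\qquad\text{as } r\uparrow s .
\]
Each set $\{s\in\Mc: s\le A,\ \rho(s,x)\ge u\}$ is thus empty or of the form
$\Mc\cap[0,b]$. By (C1), its $\Qb_{A,n}$-measure tends to its $\Qb_A$-measure.
Integrating over $u\in(0,1)$ shows that the left side of \eqref{eq:step} tends
to $\int\rho(s,x)\,d\Qb_A(s)$.

Taking $x=A$, we see that $p_{n+1}/p_n$ has a limit $\lambda_A$. For general
$x$ we then get
\begin{equation}\label{eq:qsd}
\int\rho(s,x)\,d\Qb_A(s)=\lambda_A\Qb_A(x),\qquad x\in\Mc,\ x\le A .
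\end{equation}
So the chain started from $\Qb_A$ survives one step with probability
$\lambda_A$, and given survival its law is again $\Qb_A$. Hence
$\Pb(T_A^{\Qb_A}>k)=\lambda_A^k$.

Finally, $p_{n+1}/p_n\to\lambda_A$ implies $p_n^{1/n}\to\lambda_A$. Since
$T_A\le T_{yA}$,
\[
\lambda_A=\lim_n\Pb(T_A>n)^{1/n}\le\lim_n\Pb(T_{yA}>n)^{1/n}=\lambda_{yA}.
\qedhere
\]
\end{proof}

Equation \eqref{eq:qsd} also locates the error in the original argument for
(i). That argument identifies $\Qb_A$ with the stationary law $\pi$ of the
kernel $\rho(s,x)/\rho(s,A)$. But
\[
\pi(x)=\int\frac{\rho(s,x)}{\rho(s,A)}\,d\pi(s),
\qquad\text{whereas}\qquad
\Qb_A(x)=\frac{\int\rho(s,x)\,d\Qb_A(s)}{\int\rho(s,A)\,d\Qb_A(s)} .
\]
Conditioning on survival reweights the previous state by $\rho(s,A)$, and the
first equation omits this weight.

\begin{proof}[Proof of Theorem~\ref{th:counter}]
We have $F(x)=\min(1,x/100)$. As $t$ grows, $F(tx)/F(tx')$ first equals $x/x'$,
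then $tx/100$, then $1$, so (D2) holds. Condition (D4) holds because
$\varphi(t)/t=\max\{1/t,\min(1,100/t),1/50\}$. Conditions (D1) and (D3) are
clear, and (C2)--(C5) follow.

For (C1) we use Theorem III.10.1 of \citet{Harris63} in the following form. Let
$k$ be a bounded nonnegative measurable kernel on a bounded interval, with an
iterate that lies between two positive constants. Then there are $\theta>0$ and
functions $\psi,q$, each lying between positive constants, such that the
iterates satisfy $k_n(s,x)/(\theta^n\psi(s)q(x))\to1$ uniformly.

Let $A>1$, and let $k$ be the transition density restricted to $(0,A]^2$. Then
$k_n\le1$ for all $n$. Also $k(s,x)\ge\delta:=1/(100\varphi(A))$ whenever
$x<\max(100,2s)$. Suppose that $k_n(s,x)\ge\varepsilon$ for all $s$ and all
$x\le b$, where $b\le A$. Integrating over intermediate states in $(3b/4,b)$
gives
\[
k_{n+1}(s,x)\ge\varepsilon\delta b/4\qquad\text{for } x\le\min(3b/2,A).
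\]
Starting from $n=b=1$, we reach an iterate with a positive lower bound on
$(0,A]^2$. As $A$ is arbitrary, the chain is irreducible. Harris's theorem gives
(C1), with $\Qb_A$ having density proportional to $q$. The limit is the same
for every initial law on $(0,A]$.

Now let $A=100a$ with $a\in\{5,50\}$, and put $p=\Qb_A(100)$. Note that
$\lambda_A>0$, since $\rho(s,A)>0$. For $x\le100$, $\rho(s,x)$ is proportional
to $x$. By \eqref{eq:qsd}, $\Qb_A$ therefore has the constant density $p/100$
on $(0,100]$. The remaining mass $1-p$ lies in $(100,A]$, where $\varphi=100$.
For $1\le z\le a$, equation \eqref{eq:qsd} thus reads
\[
\lambda_A\Qb_A(100z)
=\frac{p}{100}\Bigl(z+\int_z^{100}\frac zs\,ds\Bigr)+(1-p)\frac z{100}
=\frac z{100}\Bigl(1+p\log\frac{100}z\Bigr).
\]
Dividing the case $z=1$ by the case $z=a$ and rearranging, we obtain
\[
a\log(100/a)\,p^2+(a-\log100)\,p=1 .
\]
Recall that $4<\log100<5$ and $\log20<3$. For $a=50$ we get $45p<1$, that is,
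$\Qb_{5000}(100)<1/45$. For $a=5$ we get $15p^2+p>1$. This forces $p>2/9$,
because $15(2/9)^2+2/9=26/27$. Hence $\Qb_{500}(10)=p/10>1/45$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:repair}]
Let $X,Y$ be real random variables with distribution functions $H,K$. The
reversed hazard rate order $X\preceq Y$ is defined by
\[
H(u')K(u)\le H(u)K(u')\qquad\text{for all } u\le u'.
\]
Letting $u'\to\infty$ shows that it implies $H\ge K$. Put $c=\log y$, and call
the pair $(X,Y)$ \emph{ordered} if $X\preceq Y+d$ for every $d\ge c$.
Equivalently,
\begin{equation}\label{eq:ord}
H(u+h)K(v)\le H(u)K(v+h)\qquad\text{whenever } u\ge v+c,\ h\ge0 .
\end{equation}
A pair of equal constants is ordered. We check that three operations preserve
this property.

\smallskip
\emph{(a) Applying $g$ to both variables.} This is clear if $g$ is constant.
Otherwise $g(s)\to\infty$ as $s\to\infty$, so
$\gamma(u)=\sup\{s:g(s)\le u\}$ takes values in $[-\infty,\infty)$. The new
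distribution functions are $H\circ\gamma$ and $K\circ\gamma$. Let $u\ge v+c$
and $h\ge0$. If $\gamma(v)=-\infty$, then $K(\gamma(v))=0$ and there is nothing
to prove. Otherwise put $h'=\gamma(v+h)-\gamma(v)\ge0$. Condition (D4) gives
$g(s+c)\le g(s)+c$, so $\gamma(u)\ge\gamma(v)+c$. Since $g$ is convex, $\gamma$
is concave, so $\gamma(u+h)\le\gamma(u)+h'$. By \eqref{eq:ord},
\[
H(\gamma(u+h))K(\gamma(v))\le H(\gamma(u)+h')K(\gamma(v))
\le H(\gamma(u))K(\gamma(v+h)).
\]

\smallskip
\emph{(b) Adding an independent copy $\xi$ of $\log\Lambda_1$.} It is enough to
show that $X\preceq Y$ implies $X+\xi\preceq Y+\xi$. This is a standard closure
property, and we include its proof. Fix $u<u'$ and put
$f(s)=\Pb(s+\xi\le u')$. By (D1) and (D2), $\Pb(s+\xi\le u)=w(s)f(s)$ for a
continuous nonincreasing $w$ with values in $[0,1]$, where we set $w=0$ on
$\{f=0\}$. We need
\[
\Eb f(X)\;\Eb[w(Y)f(Y)]\le\Eb[w(X)f(X)]\;\Eb f(Y).
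\]
This is linear in $w$ and trivial for constant $w$, so it suffices to take for
$w$ the indicator of $(-\infty,b]$. The inequality then becomes
\begin{equation}\label{eq:split}
\Eb[f(X);X>b]\;\Eb[f(Y);Y\le b]\le\Eb[f(X);X\le b]\;\Eb[f(Y);Y>b].
\end{equation}
We may assume $K(b)>0$. With $\kappa=H(b)/K(b)$, the relation $X\preceq Y$
gives $H\ge\kappa K$ to the left of $b$, and $H-H(b)\le\kappa(K-K(b))$ to the
right. Since $f$ is a mixture of indicators of half-lines $(-\infty,r]$,
\[
\Eb[f(X);X\le b]\ge\kappa\,\Eb[f(Y);Y\le b],\qquad
\Eb[f(X);X>b]\le\kappa\,\Eb[f(Y);Y>b].
\]
These two bounds give \eqref{eq:split}.

\smallskip
\emph{(c) Conditioning $X$ on $X\le c+\log A$, and $Y$ on $Y\le\log A$.} If
$X\preceq Y$, $b\le b'$ and $u\le u'$, then
\[
H(u'\wedge b)K(u\wedge b')\le H(u\wedge b)K(u'\wedge b').
\]
For $u\ge b$ this is the monotonicity of $K$. For $u<b$ the left side is at
most $H(u)K(u'\wedge b)$, which is at most the right side. Now apply this with
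$Y+d$ in place of $Y$, and with $b=c+\log A$ and $b'=d+\log A$.

\smallskip
For $n\ge1$, let $X_n$ and $Y_n$ have the laws of $\log M_n$ given $T_{yA}>n$
and given $T_A>n$, respectively. The pair $(X_1,Y_1)$ arises from two copies of
the constant $\log\varphi(M_0)$ by (b) and (c). Each later pair arises from its
predecessor by (a), (b) and (c). Hence every pair is ordered. In particular
$X_n\preceq Y_n+c$, so $\Qb_{yA,n}(yx)\ge\Qb_{A,n}(x)$. Letting $n\to\infty$
completes the proof.
\end{proof}

\end{document}
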